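# Relaxed Proximal Point Algorithm: Acceleration without Momentum and without a Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Ma, Yang and Zhou proved that the silver stepsize schedule gives the *relaxed proximal point algorithm* (RPPA) the residual rate $O(1/N^{1.2716})$ on subdifferentials of convex functions. On general monotone operators, no schedule improves on $O(1/\sqrt N)$. We ask whether acceleration by relaxation requires an objective function, and show that it does not. We treat two classes of operators: (i) sums $\partial f+M$, where the matrix $M$ has its numerical range in a sector of half-angle $\theta$, and (ii) $\sigma$-angle-bounded maximal monotone operators. For class (i), the silver bound holds for all horizons $N=2^m-1$, with its constant unchanged, if and only if $\tan\theta\le 3/2^{5/4}$, that is, up to $\theta\approx51.59^\circ$. For class (ii), we construct schedules with rate $O(1/N^{1+c/\sqrt\sigma})$, where $c>0$ is an absolute constant. The gain $c/\sqrt\sigma$ in the exponent has the optimal order in $\sigma$.

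**Mathematical Subject Classifications:** 47H05, 47J25, 65K15, 90C33

## 1 Introduction

We study the monotone inclusion
$$
\text{find } x\in\mathbb R^d \text{ such that } 0\in Ax, \tag{$\mathcal P$}
$$
where $A$ is maximal monotone. We assume that a solution exists and denote any solution by $x^\star$. The *relaxed proximal point algorithm* (RPPA) for $(\mathcal P)$ is as follows [Roc76, EB92].

> **Algorithm 1 (RPPA).**
> **Input:** $x^0\in\mathbb R^d$, $\lambda>0$, and a schedule $\boldsymbol\alpha=(\alpha_0,\dots,\alpha_{N-1})$.
> **For** $k=0,\dots,N-1$: set $z^k=(\mathrm{Id}+\lambda A)^{-1}x^k$ and $x^{k+1}=x^k+\alpha_k(z^k-x^k)$.
> **Output:** $z^N=(\mathrm{Id}+\lambda A)^{-1}x^N$.

Progress is measured by the residual $g^k:=(x^k-z^k)/\lambda\in Az^k$. Let $\rho=1+\sqrt2$. The silver schedule of Altschuler and Parrilo [AP23] is
$$
\pi^{(1)}=[\sqrt2],\qquad \pi^{(m+1)}=[\pi^{(m)},\,1+\rho^{m-1},\,\pi^{(m)}].
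$$
It has $N=2^m-1$ entries, whose sum is $\rho^m-1$. For $A=\partial f$ with $f$ proper, closed and convex, Wang, Ma, Yang and Zhou [WMYZ24, Thm. 5.3] obtained the tight bound
$$
\lambda\|g^N\|\le \rho^{-m}\|x^0-x^\star\|,\qquad \rho^{m}=(N+1)^{\log_2\rho}\approx(N+1)^{1.2716}. \tag{1}
$$

Neither Algorithm 1 nor the bound (1) mentions $f$. The proof, however, pays for each long step with differences of function values. Is the potential $f$ needed for the acceleration, or only for its proof? We answer this for two classical families of operators.

**Definition 1.1.** Write a matrix as $M=H+K$, with $H$ symmetric and $K$ skew-symmetric. It is *$\tau$-sectorial* if $H\succeq0$ and $|\langle Ku,v\rangle|\le\tau\|u\|_H\|v\|_H$ for all $u,v$, where $\|u\|_H^2=\langle Hu,u\rangle$.

Equivalently, the numerical range of $M$ lies in the sector $|\arg\zeta|\le\arctan\tau$. Operators $\partial f+M$ describe linear complementarity problems, obstacle problems with convection, and saddle point problems with bilinear coupling. We assume neither strong monotonicity nor a bound on $\|M\|$.

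**Definition 1.2** ([BB75]). Let $\sigma\ge1$. A monotone operator $A$ is *$\sigma$-angle-bounded* if
$$
\langle u-w,\,z-y\rangle\le\sigma\langle u-v,\,x-y\rangle\qquad\text{whenever } u\in Ax,\ v\in Ay,\ w\in Az. \tag{2}
$$

The case $\sigma=1$ is 3-cyclic monotonicity. Table 1 summarizes the results.

| Operators | Schedule | Upper bound | Lower bound for all schedules |
|---|---|---|---|
| maximal monotone | $\alpha_k\equiv1$ | $O(N^{-1/2})$ [BL78] | $\Omega(N^{-1/2})$, Sec. 1.1 |
| $\partial f$ | $\pi^{(m)}$ | $\rho^{-m}$ [WMYZ24] | $\Omega(N^{-\log_2\rho})$, from [JH26] |
| $\partial f+M$, $M$ $\tau$-sectorial | $\pi^{(m)}$ | $\rho^{-m}$ for all $m$ iff $\tau\le3/2^{5/4}$ **[Thms. 3.1, 3.2]** | $\Omega(N^{-\log_2\rho})$, from [JH26] |
| $\sigma$-angle-bounded | Sec. 4.2 | $O(N^{-1-c/\sqrt\sigma})$ **[Thm. 4.1]** | $\Omega(N^{-1-1/(3\sqrt\sigma)})$, Lem. 2.2 |

*Table 1: Bounds on $\lambda\|g^N\|/\|x^0-x^\star\|$ for RPPA.*

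### 1.1 Connection with the forward method

Replacing $A$ by $\lambda A$ preserves both classes, so all proofs take $\lambda=1$. Let $F=\mathrm{Id}-(\mathrm{Id}+A)^{-1}$ be the Yosida approximation. It is cocoercive, meaning $\|Fx-Fy\|^2\le\langle Fx-Fy,x-y\rangle$. The iterates satisfy
$$
g^k=Fx^k,\qquad x^k=z^k+g^k,\qquad x^{k+1}=x^k-\alpha_kFx^k=z^k-(\alpha_k-1)g^k. \tag{3}
$$
Thus RPPA is the forward method for $F$, which in general is not a gradient.

Some restriction on $A$ is necessary. Let $A$ be multiplication by an imaginary number on $\mathbb C\cong\mathbb R^2$. Then $F$ is multiplication by a number $w$ with $\operatorname{Re}w=|w|^2$, and
$$|1-\alpha w|^2=1+\alpha(\alpha-2)|w|^2\ge1-|w|^2\qquad\text{for every real }\alpha.$$
Choosing $|w|^2=1/(N+1)$, as in the rotation example of [GY20], shows that no schedule beats the order $N^{-1/2}$.

### 1.2 Prior arts on long steps and on operators without a potential

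Acceleration of gradient descent by stepsizes alone was established in [AP23, GSW23] and refined in [GSW24]. Rules for joining schedules appear in [GSW25, ZJ24], and proximal gradient descent is treated in [BA25]. The silver exponent is now known to be optimal for predetermined schedules [YL26, JH26]. All these works concern minimization. The schedules of [SA25a] solve saddle point problems, but they use different stepsizes for the two players.

For general maximal monotone operators, tight $O(1/\sqrt N)$ bounds are given in [Lie18, GY20]. Anchoring or momentum yields $O(1/N)$ [Kim21, Lie21], which is optimal [PR22]. Cyclic monotonicity of order three has been used to analyze accelerated extragradient methods [TN25]. For linear operators, acceleration reduces to polynomial approximation in the complex plane; see, e.g., [Azi+20, SA25b]. In continuous time, Brézis [Bre71] proved the regularizing effect of subgradient flows, and Baillon and Haddad [BH77] proved that linear angle-bounded operators generate analytic semigroups.

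We know of no published result in which relaxation alone accelerates RPPA on either of our two classes.

### 1.3 Contributions

1. For $A=\partial f+M$ with $\tau\le\tau_\star:=3/2^{5/4}\approx1.2613$, we prove (1) with the same constant. We obtain the same rate for the variational inequality gap at the last iterate (Theorem 3.1).
2. The threshold $\tau_\star$ is sharp. For every $\tau>\tau_\star$ and all large $m$, the bound (1) fails for some polyhedral $f$ and some $\tau$-sectorial $M$ (Theorem 3.2).
3. For every $\sigma$ and $N$, we construct a schedule with rate $O(1/N^{1+c/\sqrt\sigma})$ on all $\sigma$-angle-bounded operators (Theorem 4.1). This covers $\partial f+M$ for every finite $\tau$, and all 3-cyclically monotone maximal monotone operators.

### 1.4 Notation and organization

We write $t_+=\max\{t,0\}$ and use $[\cdot,\cdot]$ for concatenation of schedules. The function $f$ is always proper, closed and convex. Section 2 collects elementary facts and a lower bound. Section 3 analyzes the silver schedule, Section 4 treats angle-bounded operators, and Section 5 concludes. Sections 3 and 4 can be read independently.

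## 2 Preliminaries

**Lemma 2.1.** (i) If $M$ is $\tau$-sectorial, then $\partial f+M$ is $\sigma$-angle-bounded with $\sigma=\max\{1,(1+\tau^2)/4\}$. (ii) If $A$ is $\sigma$-angle-bounded, then so is $F$.

*Proof.* Given $a,b$, write $b=ta+b'$ with $\langle Ha,b'\rangle=0$. Then
$$\langle Ma,b\rangle\le t\|a\|_H^2+\tau\|a\|_H\|b'\|_H\le\sqrt{1+\tau^2}\,\|a\|_H\|b\|_H .$$
Hence $\langle Ma,b-a\rangle\le\frac{1+\tau^2}4\|b\|_H^2$. With $a=x-z$ and $b=x-y$, this is (2) for $M$. Adding three subgradient inequalities gives (2) for $\partial f$ with $\sigma=1$, and (i) follows.

For (ii), write $x_i=z_i+g_i$ with $g_i\in Az_i$, $i=1,2,3$. Add the inequality $\langle g_1-g_3,g_3-g_2\rangle\le\frac14\|g_1-g_2\|^2$ to (2) for $A$. ∎

The next lower bound comes from the classical Bernstein–Walsh argument; compare [SA25b].

**Lemma 2.2** (Lower bound for RPPA). Let $0<\theta<\pi/2$ and $p=2-2\theta/\pi$. For every $\boldsymbol\alpha\in\mathbb R^N$ there is a $(\tan\theta)$-sectorial matrix $A\in\mathbb R^{2\times2}$ such that
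$$\lambda\|g^N\|\ge\tfrac14(2N+2)^{-p}\|x^0-x^\star\|.$$
If $\cos\theta=1/(2\sqrt\sigma)$, then $A$ is $\sigma$-angle-bounded and $p\le1+1/(3\sqrt\sigma)$.

*Proof.* Let $A$ be multiplication by $\zeta\in\Sigma:=\{|\arg\zeta|\le\theta\}$. Then $g^N=\Pi(\zeta)x^0$, where $\Pi(\zeta)=w\prod_k(1-\alpha_kw)$ and $w=\zeta/(1+\zeta)$. Put $q=\sup_\Sigma|\Pi|$.

The map $\xi=(-\zeta)^{1/p}$ sends $\mathbb C\setminus\Sigma$ conformally onto the right half-plane, and sends the pole $\zeta=-1$ to $\xi=1$. The maximum principle, applied to $\Pi\cdot(\frac{1-\xi}{1+\xi})^{N+1}$, gives $|\Pi|\le q|\frac{1+\xi}{1-\xi}|^{N+1}$ outside $\Sigma$. Thus $|\Pi|\le3q$ on the circle $|\zeta|=(2N+2)^{-p}$. Cauchy's estimate yields $1=\Pi'(0)\le3q(2N+2)^p$, which proves the bound.

The last assertion follows from Lemma 2.1(i) and the inequality $\arcsin t\le\pi t/3$ on $[0,\frac12]$. ∎

## 3 Tight analysis of RPPA with the silver schedule

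In this section $A=\partial f+M$, $N=2^m-1$ and $\boldsymbol\alpha=\pi^{(m)}$. We write $s^k:=g^k-Mz^k\in\partial f(z^k)$.

### 3.1 The silver bound for $\tau\le\tau_\star$

A *block* of level $l$ is a set $I=\{a,\dots,e\}\subseteq\{0,\dots,N\}$ of $2^l$ consecutive indices, with $a$ divisible by $2^l$. We put
$$T_I:=1+\alpha_a+\dots+\alpha_{e-1}=\rho^l.$$
For $l\ge1$, let $L$ and $R$ be the left and right halves of $I$, let $b$ be the last index of $L$, and let $t=\rho^{l-1}$. Then $\alpha_b=1+t/\rho$. We identify an index $k$ with the block $\{k\}$.

In place of differences of function values, we use the integral of $A$ along a segment:
$$
W(y,z):=f(y)-f(z)+\tfrac12\langle M(y+z),y-z\rangle .
$$
It is antisymmetric, and its failure to be additive is
$$
W(y,z')+W(z',z)-W(y,z)=\langle K(z'-z),y-z\rangle. \tag{4}
$$
For $y\in\operatorname{dom}f$, define
$$
V_I(y):=\tfrac12\|x^a-y\|^2-\tfrac12\|z^e-y\|^2-\tfrac12T_I^2\|g^e\|^2,\qquad U_I(y):=V_I(y)+T_IW(y,z^e).
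$$
For a single index we have $V_k(y)=\langle g^k,z^k-y\rangle$. Therefore $U_k=P_k+Q_k$, where
$$
P_k(y):=f(y)-f(z^k)-\langle s^k,y-z^k\rangle\ge0,\qquad Q_k(y):=\tfrac12\|y-z^k\|_H^2 .
$$

When $M=0$, the following identity is a form of the multiplier recursion in [GSW24, Lemma 1] and [WMYZ24, Lemma 5.3].

**Lemma 3.1.** For every block $I$ of level $l\ge1$,
$$
\begin{aligned}
U_I(y)={}&U_L(y)+U_R(y)+\rho U_R(z^b)+\rho U_R(z^e)+\tfrac t\rho U_b(y)+tU_b(z^e)\\
&-\sqrt2\,t\,\langle K(z^b-z^e),y-z^e\rangle .
\end{aligned}\tag{5}
$$

*Proof.* Put $\mu=t/\rho$. From $x^{b+1}=z^b-\mu g^b$ and $\rho^2-1=2\rho$, we obtain
$$
\begin{aligned}
V_L(y)+V_R(y)+\mu V_b(y)&=V_I(y)+\rho t^2\|g^e\|^2-\rho\mu^2\|g^b\|^2,\\
V_R(z^b)+V_R(z^e)+\mu V_b(z^e)&=\mu^2\|g^b\|^2-t^2\|g^e\|^2 .
\end{aligned}
$$
Adding $\rho$ times the second line to the first shows that the $V$-terms on the right of (5) sum to $V_I(y)$. Since $1+1/\rho=\rho-1=\sqrt2$, the $W$-terms sum to
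$$t\big[W(y,z^e)+\sqrt2\,W(y,z^b)+\sqrt2\,W(z^b,z^e)\big].$$
Now apply (4). ∎

Starting from $P_k$ and $Q_k$, define $P_I$ by the first line of the recursion (5), and define $Q_I$ by the whole recursion. Then
$$
U_I=P_I+Q_I,\qquad P_I\ge0. \tag{6}
$$
The quantity $Q_I(y)$ is a quadratic form in $y$ and $(z^k)_{k\in I}$, and it makes sense for arbitrary vectors. For $\beta\in\mathbb R$, put
$$Q_I^\beta(y):=\tfrac2{T_I}Q_I(y)-\beta\|y-z^e\|_H^2 .$$
The next identity drives both directions of the threshold result.

**Lemma 3.2.** Let $u=y-z^e$, $v=z^b-z^e$, $p=\sqrt2\,v-u/\rho$ and $\bar y=(y+\rho z^b+\rho z^e)/\rho^2$. Then
$$
\tfrac2tQ_I(y)=Q_L^\beta(y)+\rho^2Q_R^\beta(\bar y)+(\beta+1)\|u\|_H^2+(\beta+\sqrt2)\|p\|_H^2-2\langle Kp,u\rangle. \tag{7}
$$

*Proof.* By induction on the level, $Q_R(y)-\frac t2\|y\|_H^2$ is affine in $y$. Since $1+2\rho=\rho^2$ and $\rho(\bar y-z^e)=u/\rho+v$, it follows that
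$$
Q_R(y)+\rho Q_R(z^b)+\rho Q_R(z^e)=\rho^2Q_R(\bar y)+\tfrac t2\big(\|u\|_H^2+\rho\|v\|_H^2-\|u/\rho+v\|_H^2\big).
$$
Consequently, $\frac2tQ_I(y)-Q_L^\beta(y)-\rho^2Q_R^\beta(\bar y)$ equals
$$
\begin{aligned}
&\beta\big[\|u-v\|_H^2+\|u/\rho+v\|_H^2\big]\\
&\quad+\big[\|u\|_H^2+(\rho+1)\|v\|_H^2-\|u/\rho+v\|_H^2+\tfrac1\rho\|u-v\|_H^2\big]-2\sqrt2\langle Kv,u\rangle .
\end{aligned}
$$
Expand, using $1-1/\rho=\sqrt2/\rho$ and $\rho+1/\rho=2\sqrt2$. The first bracket is $\|u\|_H^2+\|p\|_H^2$, and the second is $\|u\|_H^2+\sqrt2\|p\|_H^2$. Finally, $\sqrt2\langle Kv,u\rangle=\langle Kp,u\rangle$. ∎

**Theorem 3.1** (Silver rate without a potential). Let $M$ be $\tau$-sectorial with $\tau\le\tau_\star=3/2^{5/4}$. Run Algorithm 1 on $A=\partial f+M$ with $\boldsymbol\alpha=\pi^{(m)}$. Then, for every $y\in\operatorname{dom}f$,
$$
2\lambda\rho^m\big[f(z^N)-f(y)+\langle My,z^N-y\rangle\big]+\|z^N-y\|^2+\lambda^2\rho^{2m}\|g^N\|^2\le\|x^0-y\|^2. \tag{8}
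$$
In particular, (1) holds, and it is tight.

*Proof.* Take $\beta=-\sqrt2/4$. Subtracting $\rho\beta\|u\|_H^2$ from both sides of (7) gives
$$
\rho\,Q_I^\beta(y)=Q_L^\beta(y)+\rho^2Q_R^\beta(\bar y)+\tfrac32\|u\|_H^2+\tfrac{3\sqrt2}4\|p\|_H^2-2\langle Kp,u\rangle .
$$
Because $\frac32\cdot\frac{3\sqrt2}4=\tau_\star^2$, the last three terms have a nonnegative sum. Clearly $Q_k^\beta\ge0$, so $Q_I^\beta\ge0$ for every block by induction. For $I=\{0,\dots,N\}$, (6) yields
$$V_I(y)+\rho^mW(y,z^N)\ge-\tfrac{\sqrt2}8\rho^m\|y-z^N\|_H^2 .$$
Since
$$-W(y,z^N)=f(z^N)-f(y)+\langle My,z^N-y\rangle+\tfrac12\|y-z^N\|_H^2$$
and $\frac12\ge\frac{\sqrt2}8$, we obtain (8).

At $y=x^\star$ the bracket in (8) is nonnegative, because $-Mx^\star\in\partial f(x^\star)$. This proves (1). Equality holds for $M=0$, $f=(\lambda\rho^m)^{-1}\|\cdot\|$ and $\|x^0\|=1$, as in [WMYZ24, Lemma 2.3]. ∎

### 3.2 Sharpness of the threshold

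Let $I_0=\{0,\dots,N\}$. To violate (1), we make $Q_{I_0}(z^N)$ negative and $P_{I_0}(z^N)$ zero. The first task can be done in the plane.

**Lemma 3.3.** Let $\tau>\tau_\star$ and $m>1+\rho^2/(2^{5/4}\tau-3)$. Let $M=\mathrm{Id}+\tau\Omega$, where $\Omega$ is the rotation of $\mathbb R^2$ by $\pi/2$. There are points $z^0,\dots,z^N\in\mathbb R^2$ with $z^N=0$ and $Q_{I_0}(z^N)<0$.

*Proof.* Put $\beta_l=1-l(2^{5/4}\tau-3)/\rho$. We claim that, for a block $I$ of level $l$ and any prescribed $y$ and $z^e$, the other points of $I$ can be chosen so that $Q_I^{\beta_l}(y)=0$.

This is trivial for $l=0$. For $l\ge1$, choose $z^b$ so that $p=2^{1/4}\Omega^\top u$. Apply the claim to $L$ at $y$ and to $R$ at $\bar y$. Then (7) with $\beta=\beta_{l-1}$ gives
$$\tfrac2tQ_I(y)=(\rho\beta_{l-1}+3-2^{5/4}\tau)\|u\|^2=\rho\beta_l\|u\|^2,$$
which proves the claim.

For $I_0$, take $y=z^N=0$ and $z^b\ne0$, and apply the claim to both halves. Then $\frac2tQ_{I_0}(0)=(\beta_{m-1}+\sqrt2)\|p\|^2$ with $p\ne0$. This is negative by the choice of $m$. ∎

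Call $(z^k,g^k)_{k=0}^N$ a *trajectory* if $z^N=0$ and $z^k-z^{k+1}=(\alpha_k-1)g^k+g^{k+1}$ for $k<N$. A trajectory is determined by its vectors $g^k$. Hence
$$\ell_{ij}(G):=\langle g^j,z^j-z^i\rangle$$
is a linear functional of their Gram matrix $G$.

Let $\mathcal E$ be the set of pairs $(i,j)$, $i\ne j$, such that $i$ is the last index of one of the two halves of the smallest block containing $i$ and $j$. When the recursion for $P_{I_0}(z^N)$ is unfolded, an argument $z^e$ introduced at a block $I$ is paired only with indices in $I$. An argument $z^b$ is paired only with indices in $R$. Since $P_j(z^j)=0$, we conclude that
$$
P_{I_0}(z^N)\ \text{ is a linear combination of the numbers } P_j(z^i),\ (i,j)\in\mathcal E. \tag{9}
$$

**Lemma 3.4.** There are a positive definite matrix $\bar G$ and numbers $f_0,\dots,f_N\ge0$, with $f_N=0$, such that $f_i-f_j+\ell_{ij}(\bar G)$ is zero for $(i,j)\in\mathcal E$ and positive for all other pairs $i\ne j$.

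*Proof.* Each partition of $I_0$ into blocks defines a scalar trajectory: start at $x^0=1$, follow the recurrences in (3), and set $g^k=x^a/T_I$ on each part $I=\{a,\dots,e\}$. On that part, $z^k=(\alpha_k+\dots+\alpha_{e-1})g^k$, and in particular $z^e=0$. The $g^k$ are nonzero and change sign from each part to the next.

Put $f_k=g^kz^k\ge0$. Then $f_i-f_j+\ell_{ij}=z^i(g^i-g^j)$. This vanishes for $(i,j)\in\mathcal E$, because either $i$ and $j$ lie in the same part or $i$ is the last index of its part.

We use $N+1$ partitions. One is the trivial partition. For each of the $N$ blocks $J$ of level at least one, we also use the partition $\mathcal P_J$ obtained by splitting exactly the blocks that contain $J$. Observe that a block $I$ lies within one part of $\mathcal P_J$ unless $J\subseteq I$.

The functional $g^b-g^e$ attached to $I$ therefore vanishes on the trivial partition, and on $\mathcal P_J$ unless $J\subseteq I$. It is nonzero on $\mathcal P_I$. By this triangular structure, the $N+1$ sequences $(g^k)_k$ are linearly independent. Any positive combination $\bar G$ of their Gram matrices is thus positive definite. Let the $f_k$ be the same combination of the scalar values.

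Now let $(i,j)\notin\mathcal E$ with $i\ne j$, and let $I$ be the smallest block containing both. The number $z^i(g^i-g^j)$ is positive for $\mathcal P_I$. It is zero for the trivial partition and for every $\mathcal P_J$ with $J\not\subseteq I$. It therefore suffices to let the weight of $\mathcal P_J$ grow fast enough with the level of $J$. ∎

**Lemma 3.5.** The functionals $\ell_{ij}$, $(i,j)\in\mathcal E$, are linearly independent on symmetric matrices.

*Proof.* Suppose that $\sum_{\mathcal E}c_{ij}\ell_{ij}=0$ nontrivially. Let $k$ be the smallest index occurring in a pair with a nonzero coefficient. Then $k<N$, so $k$ ends the left half of a unique block. Let $e$ be the last index of that block.

Among indices larger than $k$, the condition $(k,j)\in\mathcal E$ forces $j\le e$, and $(i,k)\in\mathcal E$ forces $i\ge e$. Collecting the inner products that involve $g^k$ shows that
$$
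\sum_{i\ge e}c_{ik}(z^k-z^i)-(\alpha_k-1)\sum_{k<j\le e}c_{kj}\,g^j=0
$$
identically in the $g$'s. Here $z^k-z^i=(\alpha_k-1)g^k+\sum_{k<n<i}\alpha_ng^n+g^i$.

Reading off the coefficients of $g^N,g^{N-1},\dots,g^{e+1}$ in turn gives $c_{ik}=0$ for $i>e$. As $\alpha_k\ne1$, the coefficient of $g^k$ gives $c_{ek}=0$, and then all $c_{kj}$ vanish. This contradicts the choice of $k$. ∎

We now perturb $\bar G$ and interpolate, using the Gram matrix viewpoint of performance estimation [DT14, THG17].

**Theorem 3.2** (Sharpness). Let $\tau>\tau_\star$ and $m>1+\rho^2/(2^{5/4}\tau-3)$. There are a polyhedral convex function $f:\mathbb R^{N+3}\to\mathbb R$, a $\tau$-sectorial matrix $M$, a zero $x^\star$ of $\partial f+M$ and a point $x^0$ for which Algorithm 1 with $\pi^{(m)}$ gives
$$\lambda\|g^N\|>\rho^{-m}\|x^0-x^\star\|.$$

*Proof.* Let $M_0=\mathrm{Id}+\tau\Omega$, and let $\zeta^k$ be the planar points of Lemma 3.3. Complete them to a trajectory $(\zeta^k,\eta^k)$ by setting $\eta^0=0$ and solving recursively for $\eta^{k+1}$. Put $d_{ij}=\langle\eta^j-M_0\zeta^j,\zeta^j-\zeta^i\rangle$.

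By Lemma 3.5, there is a symmetric matrix $D$ with $\ell_{ij}(D)=-d_{ij}$ on $\mathcal E$. Take $\bar G$ and $f_k$ from Lemma 3.4. For small $\epsilon>0$, the matrix $\bar G+\epsilon^2D$ is the Gram matrix of a trajectory $(\hat z^k,\hat g^k)$ in $\mathbb R^{N+1}$. Define
$$
z^k=(\hat z^k,\epsilon\zeta^k),\quad g^k=(\hat g^k,\epsilon\eta^k),\quad M=\operatorname{diag}(0,M_0),\quad s^k=g^k-Mz^k .
$$
The matrix $M$ is $\tau$-sectorial, and
$$
f_i-f_j-\langle s^j,z^i-z^j\rangle=f_i-f_j+\ell_{ij}(\bar G)+\epsilon^2\big(\ell_{ij}(D)+d_{ij}\big).
$$
This is zero on $\mathcal E$. For small $\epsilon$, it is positive for all other $i\ne j$. Hence
$$f(y):=\max\Big\{0,\ \max_j\big[f_j+\langle s^j,y-z^j\rangle\big]\Big\}$$
satisfies $f(z^k)=f_k$ and $s^k\in\partial f(z^k)$. Moreover, $x^\star:=z^N=0$ minimizes $f$, so it is a zero of $\partial f+M$.

Started at $x^0=z^0+g^0$, Algorithm 1 generates exactly the pairs $(z^k,g^k)$. By (9), $P_{I_0}(z^N)=0$. By (6) and Lemma 3.3,
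$$
\tfrac12\|x^0\|^2-\tfrac12\rho^{2m}\|g^N\|^2=U_{I_0}(z^N)=Q_{I_0}(z^N)<0. \qquad∎
$$

## 4 Accelerate RPPA for all angle-bounded operators

We now assume only that $A$ is $\sigma$-angle-bounded. Let $\psi(x):=\|Fx\|^2$, and let $S_t$ be the flow of $\dot u=-Fu$. Since $F$ is monotone and Lipschitz, $S_t$ is nonexpansive and $\psi(S_tx)$ is nonincreasing in $t$.

We construct schedules that follow this flow for a time $T$ in $O(T^{1-\gamma})$ steps, with $\gamma>0$. The error of each long step is paid for by a decrease of $\psi$.

### 4.1 Two estimates for the flow

Put $\Lambda=42\sqrt\sigma$ and $\kappa=3000\sqrt\sigma$. The first lemma says that a trajectory which loses little speed is nearly straight.

**Lemma 4.1.** Let $T>0$, $G=\psi(x)$ and $D=G-\psi(S_Tx)$. For $h=T/\Lambda$, we have $\|x-S_hx\|^2\ge h^2(G-2D)$.

*Proof.* Write $u_s=S_sx$ and $g_s=Fu_s$. For $s\ge0$ and $h>0$, define
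$$
\begin{aligned}
E(s,h)&=G-\|u_s-u_{s+h}\|^2/h^2\in[0,G],\\
c(s,h)&=\langle g_{s+h},u_s-u_{s+h}\rangle=\partial_h\tfrac12\|u_s-u_{s+h}\|^2,\\
\mu(s,h)&=\langle g_s-g_{s+h},u_s-u_{s+h}\rangle=\tfrac{h^2}2\,\partial_sE(s,h)\ge0 .
\end{aligned}
$$
Let $\bar E=\sup\{E(s,h):s+\Lambda h\le T\}$. It suffices to show that $\bar E\le2D$.

*Step 1: doubling an interval.* Let $p_1,\dots,p_4$ be the means of $g$ over the four quarters of $[s,s+2h]$, and put $E'=E(s+h,h)$. Since $E$ is nondecreasing in $s$, we have $\|\frac12(p_i+p_{i+1})\|^2\ge G-E'$ for $i=1,2,3$. Also $\|p_i\|^2\le G$, so the parallelogram law gives $\|p_i-p_{i+1}\|\le2\sqrt{E'}$. The means over the two halves therefore differ by at most $4\sqrt{E'}$. Applying the parallelogram law again gives
$$
E(s,2h)\le5E(s+h,h). \tag{10}
$$

*Step 2: subdividing an interval.* Let $0<w<h$. By Lemma 2.1(ii), we may apply (2) to $F$ at the points $u_s,u_{s+w},u_{s+h}$. This gives $\langle g_s,u_{s+w}-u_{s+h}\rangle\ge c(s+w,h-w)-\sigma\mu(s,w)$. Adding $\langle g_s,u_s-u_{s+w}\rangle\ge c(s,w)$ yields
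$$
c(s,h)\ge c(s,w)+c(s+w,h-w)-\mu(s,h)-\sigma\mu(s,w).
$$
Let $q=\lfloor\sqrt\sigma\rfloor+1$ and $w=h/q$. Using the last inequality $q-1$ times gives
$$
c(s,h)\ge\sum_{i=0}^{q-1}c(s+iw,w)-\sum_{i=0}^{q-2}\big[\mu(s+iw,h-iw)+\sigma\mu(s+iw,w)\big].
$$
Repeating the subdivision through $j$ generations, we obtain
$$
c(s,h)\ge\sum_{i=0}^{q^j-1}c(s+ihq^{-j},hq^{-j})-\sum_\nu a_\nu\,\mu(s+b_\nu,h_\nu). \tag{11}
$$
The numbers $a_\nu,b_\nu,h_\nu\ge0$ do not depend on $s$. They satisfy $b_\nu+h_\nu\le h$ and
$$\sum_\nu a_\nu h_\nu^2\le(q+\sigma/q)\,h^2\sum_{i\ge0}q^{-i}\le6\sqrt\sigma\,h^2.$$
As $j\to\infty$, the first sum in (11) tends to $\int_s^{s+h}\|g_t\|^2dt$, locally uniformly in $s$.

*Step 3: averaging over translations.* Fix $(s_0,h_0)$ with $s_0+\Lambda h_0\le T$. Put $\omega=20\sqrt\sigma h_0$ and let $h\le h_0$. Since $\omega+h_0+\Lambda h_0/2\le\Lambda h_0$, inequality (10) gives $E(s_0+\omega+b_\nu,h_\nu)\le5\bar E$. Hence
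$$\int_{s_0}^{s_0+\omega}\mu(s+b_\nu,h_\nu)\,ds\le\tfrac52h_\nu^2\bar E.$$
Integrating (11) and letting $j\to\infty$, we get
$$
\int_{s_0}^{s_0+\omega}c(s,h)\,ds\ge\omega h(G-D)-15\sqrt\sigma\,h^2\bar E .
$$
Now integrate over $h\in(0,h_0)$ and use $E(s,h_0)\ge E(s_0,h_0)$. The result is
$$E(s_0,h_0)\le D+10\sqrt\sigma\,h_0\bar E/\omega=D+\bar E/2.$$
Taking the supremum gives $\bar E\le2D$. ∎

The second lemma is a regularization estimate in the spirit of [Bre71, BH77]. We need it in squared form, with coefficient exactly one on $\psi(y)$. The proof ends with the standard hole-filling iteration from elliptic regularity theory.

**Lemma 4.2.** For all $x,y$ and $T>0$,
$$
\psi(S_Tx)\le\psi(y)+\kappa^2\|x-y\|^2/T^2. \tag{12}
$$

*Proof.* Keep the notation above, with $h=T/\Lambda$, $v=Fy$ and $r=\|x-y\|$. Define the averages
$$\bar g=\frac1h\int_0^hg_t\,dt,\qquad \hat g=\frac2{h^2}\int_0^h(h-t)g_t\,dt.$$
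Lemma 4.1 gives $\|\bar g\|^2\ge G-2D$, and hence $\frac1h\int_0^h\|g_t-\bar g\|^2dt\le2D$. Since $\hat g-\bar g=\frac1h\int_0^h(1-2t/h)(g_t-\bar g)\,dt$, the Cauchy–Schwarz inequality gives $\|\hat g-\bar g\|^2\le D$. By monotonicity,
$$
0\le\int_0^h\langle g_t-v,u_t-y\rangle\,dt=h\langle\bar g-v,x-y\rangle-\tfrac{h^2}2\big(\|\bar g\|^2-\langle v,\hat g\rangle\big).
$$
Using $\|\hat g\|^2\le G$, we deduce
$$
\begin{aligned}
G-\psi(y)-4D+\|\hat g-v\|^2&\le2\|\bar g\|^2-2\langle v,\hat g\rangle\le\tfrac{4r}h\big(\|\hat g-v\|+\sqrt D\big)\\
&\le\|\hat g-v\|^2+D+8r^2/h^2 .
\end{aligned}
$$
Substituting the definition of $D$ gives
$$\psi(S_Tx)\le\tfrac45\psi(x)+\tfrac15\psi(y)+\tfrac85\Lambda^2r^2/T^2 .$$
Apply this to $S_{14t/15}x$ and $S_{14t/15}y$ over a time $t/15$. The bounded function $\phi(t)=\psi(S_tx)-\psi(y)$ then satisfies
$$\phi(t)\le\tfrac45\phi(\tfrac{14}{15}t)+360\Lambda^2r^2/t^2.$$
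Since $\frac45(\frac{15}{14})^2=\frac{45}{49}$, iteration gives $\phi(t)\le4410\Lambda^2r^2/t^2\le\kappa^2r^2/t^2$. ∎

### 4.2 Construction of the schedules and their convergence rate

Set
$$
\varepsilon_0=\frac1{64\kappa},\qquad\delta=\frac{\varepsilon_0}{16},\qquad\gamma=\frac\delta{12},\qquad C_0=\frac4{\varepsilon_0^2}.
$$
The *duration* of a positive schedule is the sum of its entries.

**Definition 4.1.** Consider a schedule of duration $T$. Let $\Phi$ be the map $x^0\mapsto x^N$ that it defines, and put $\Delta(x)=\psi(x)-\psi(\Phi x)$. The schedule is *$\varepsilon$-accurate* if, for all $x$,
$$
\|\Phi x-S_Tx\|^2\le\varepsilon^2T^2\Delta(x). \tag{13}
$$
It is *$\varepsilon$-admissible* if in addition, for all $x,y$,
$$
\psi(\Phi x)\le\psi(y)+\tfrac1{32}\Delta(x)+4\kappa^2\|x-y\|^2/T^2. \tag{14}
$$

Note that (13) implies $\Delta\ge0$.

**Lemma 4.3.** (i) A single step $h\le1$ is $\sqrt h$-admissible.

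(ii) Let $\varepsilon\le\varepsilon_0$. An $\varepsilon$-accurate schedule followed by an $\varepsilon$-admissible schedule of the same duration is $(\varepsilon/\sqrt2)$-admissible.

*Proof.* (i) Let $g=Fx$ and $g_t=F(x-tg)$. For $0\le t\le h$, cocoercivity and monotonicity give
$$\|g-g_t\|^2\le t\langle g-g_t,g\rangle\le h\langle g-g_h,g\rangle.$$
It follows that $\Delta(x)=2\langle g-g_h,g\rangle-\|g-g_h\|^2\ge\langle g-g_h,g\rangle$. The curve $x-tg$ solves $\dot u=-Fu+(g_t-g)$. By monotonicity, its distance from $S_hx$ at time $h$ is at most $\int_0^h\|g_t-g\|\,dt\le h\sqrt{h\Delta(x)}$. This is (13).

Next let $v=Fy$, $r=\|x-y\|$ and $a=\|g_h-v\|$. Since $\mathrm{Id}-hF$ is nonexpansive,
$$a^2\le\langle g_h-v,x-hg-y\rangle\le ar-h\langle g_h-v,v\rangle.$$
Thus $\psi(\Phi x)-\psi(y)\le a^2+2(ar-a^2)/h\le r^2/h$, which implies (14).

(ii) Let $\Delta_1$ and $\Delta_2$ be the decreases of $\psi$ in the two parts, each of duration $T$. The total error is at most
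$$\varepsilon T(\sqrt{\Delta_1}+\sqrt{\Delta_2})\le\tfrac\varepsilon{\sqrt2}\,2T\sqrt{\Delta_1+\Delta_2}.$$
Apply (14) to the second part, with $S_Tx$ as the comparison point. The final value of $\psi$ is at most $\psi(S_Tx)+\Delta_2/32+4\kappa^2\varepsilon^2\Delta_1$. Now (12) and $4\kappa^2\varepsilon^2\le1/32$ give (14) for the duration $2T$. ∎

After each long step we run a graded sequence of stages, as is customary for parabolic equations with rough initial data. For $B\ge4$, put
$$
n=\lfloor\log_4B\rfloor,\qquad b_l=\frac{3\cdot4^{-l}B}{1-4^{-n}}\quad(1\le l\le n+1).
$$
Then $b_1+\dots+b_n=B$, $b_1\ge3B/4$ and $b_{n+1}\le4$. A *damper* of duration $B$ consists of stages $l=n,n-1,\dots,1$, in this order, where stage $l$ has duration $b_l$ and is $2^{-l/2}\varepsilon_0$-admissible.

**Lemma 4.4.** Let $\Psi$ be the map of a damper of duration $B$. If $\|x-y\|\le r$ and $\psi(x)\le\psi(y)+5r^2$, then
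$$
\psi(\Psi x)\le\psi(y)+\frac{64\kappa^2r^2}{B^2},\qquad
\|\Psi x-S_By\|\le2r+\frac{\varepsilon_0B}{\sqrt2}\sqrt{(\psi(y)-\psi(\Psi x))_+}\,.
$$

*Proof.* Put $x_{n+1}=x$ and $y_{n+1}=y$. Let $x_l$ be the output of stage $l$, and let $y_l=S_{b_l}y_{l+1}$. Define $X_l=(\psi(x_l)-\psi(y))_+$ and $Y_l=(\psi(y)-\psi(x_l))_+$. We prove by downward induction on $l$ that
$$
X_l\le32\kappa^2r^2/b_l^2,\qquad\|x_l-y_l\|\le2r+\varepsilon_0B\sqrt{Y_l/2}. \tag{15}
$$
Both inequalities hold for $l=n+1$. Assume that they hold for all indices larger than $l$.

If $X_l>0$, then $Y_{l+1}=0$, and stage $l$ decreases $\psi$ by at most $X_{l+1}$. Applying (14) with the comparison point $y_{l+1}$ gives
$$X_l\le X_{l+1}/32+16\kappa^2r^2/b_l^2\le32\kappa^2r^2/b_l^2.$$

For each $j\ge l$, stage $j$ decreases $\psi$ by at most $X_{j+1}+Y_l$. Summing the errors (13), we get
$$
\begin{aligned}
\|x_l-y_l\|&\le r+\sum_{j=l}^n2^{-j/2}\varepsilon_0b_j\big(\sqrt{X_{j+1}}+\sqrt{Y_l}\big)\\
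&\le r+4\sqrt{32}\,\rho\,\varepsilon_0\kappa r+\varepsilon_0B\sqrt{Y_l/2},
\end{aligned}
$$
where we used $\sum_{j\ge1}2^{-j/2}=\rho$. As $4\sqrt{32}\,\rho<64$, this proves (15). The lemma follows from the case $l=1$. ∎

**Lemma 4.5** (Long step). Let $T\ge1/\delta$. A step $\delta T$ followed by a damper of duration $(1-\delta)T$ is $\varepsilon_0$-accurate.

*Proof.* Put $h=\delta T$ and $B=T-h$. We compare the forward step $x'=x-hFx$ with the backward step $y=(\mathrm{Id}+hF)^{-1}x$. Let $v=Fy$ and $d=Fx-v$. Monotonicity gives $\langle d,v\rangle\ge0$. Define
$$
\Delta_1=\psi(x)-\psi(y)=\|d\|^2+2\langle d,v\rangle,\qquad r=h\sqrt{\Delta_1}.
$$

We first show that $\|S_hx-y\|\le r$. Let $w(t)=S_tx-x+tv$. Add the monotonicity inequalities for the pairs $(S_tx,x)$ and $(S_tx,y)$, with weights $1-t/h$ and $t/h$. This gives
$$\langle\dot w,w\rangle\le(1-t/h)\big(t\langle d,v\rangle-\langle d,w\rangle\big).$$
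After integration, $\omega=\max_{[0,h]}\|w\|$ satisfies $\omega^2\le h\|d\|\omega+\frac{h^2}3\langle d,v\rangle$. Hence $\omega\le r$. The claim follows, since $w(h)=S_hx-y$.

Next, $\|x'-y\|=h\|d\|\le r$. Since $h\ge1$, we also have $\|Fx'-Fx\|\le(h+1)\|d\|\le2r$. Monotonicity gives $\langle Fx'-Fx,Fx\rangle\le0$. Therefore
$$\psi(x')\le\psi(x)+4r^2\le\psi(y)+5r^2,$$
and Lemma 4.4 applies to $x'$ and $y$.

Put $\Delta=\psi(x)-\psi(\Psi x')$. Since $64\kappa^2h^2/B^2\le2^{-12}$, the first estimate of that lemma gives $\Delta\ge(1-2^{-12})\Delta_1$. Thus $r\le\frac43h\sqrt\Delta$. Also $(\psi(y)-\psi(\Psi x'))_+\le\Delta$. The second estimate now yields
$$
\|\Psi x'-S_Tx\|\le3r+\tfrac{\varepsilon_0}{\sqrt2}T\sqrt\Delta\le\big(4\delta+\tfrac{\varepsilon_0}{\sqrt2}\big)T\sqrt\Delta\le\varepsilon_0T\sqrt\Delta. \qquad∎
$$

We define schedules $\mathfrak s(T)$ of duration $T$ recursively. If $T<2/\delta$, then $\mathfrak s(T)$ consists of $2^j$ equal steps, where $j\ge0$ is the least integer with $2^{-j}T\le\varepsilon_0^2$. For $T\ge1/\delta$, we set
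$$
\mathfrak s(2T):=\big[\,\delta T,\ \mathfrak d((1-\delta)T),\ \mathfrak s(T)\,\big]. \tag{16}
$$
Here $\mathfrak d(B)$ has stages $l=n,\dots,1$, and its stage $l$ consists of $2^l$ copies of $\mathfrak s(2^{-l}b_l)$. All arguments of $\mathfrak s$ on the right of (16) are at most $T$, so the recursion terminates. The schedules depend only on $T$ and $\sigma$.

**Lemma 4.6.** The schedule $\mathfrak s(T)$ is $\varepsilon_0$-admissible, and $\mathfrak d(B)$ is a damper. The length of $\mathfrak s(T)$ is at most $1+C_0T^{1-\gamma}$, and at most $C_0T^{1-\gamma}$ if $T\ge2/\delta$.

*Proof.* We argue by induction along the recursion. For $T<2/\delta$, admissibility follows from Lemma 4.3. The length is at most $1+2T/\varepsilon_0^2$, which suffices because $T^\gamma\le2$.

Now consider (16). By Lemma 4.3(ii), $2^l$ copies of an $\varepsilon_0$-admissible schedule form a $2^{-l/2}\varepsilon_0$-admissible one. So $\mathfrak d(B)$ is a damper. Lemmas 4.5 and 4.3(ii) then show that $\mathfrak s(2T)$ is $\varepsilon_0$-admissible.

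To count steps, let $B=(1-\delta)T$. We have $b_l\ge4^{-l}T$ and $\sum_{l=1}^n(b_l/B)2^l\le3$. By Jensen's inequality,
$$
\sum_{l=1}^n2^l(2^{-l}b_l)^{1-\gamma}\le BT^{-\gamma}\sum_{l=1}^n\frac{b_l}B\,(2^l)^{3\gamma}\le(1-\delta)27^\gamma\,T^{1-\gamma}\le(1-\delta+4\gamma)T^{1-\gamma}.
$$
Moreover, $2+\sum_{l=1}^n2^l\le2\sqrt T\le\frac\delta2C_0T^{1-\gamma}$. The length of $\mathfrak s(2T)$ is therefore at most
$$
C_0T^{1-\gamma}(2-\delta/2+4\gamma)=C_0T^{1-\gamma}(2-2\gamma)\le C_0(2T)^{1-\gamma}. \qquad∎
$$

**Theorem 4.1** (Acceleration for angle-bounded operators). Let $c=10^{-8}$. For every $\sigma\ge1$ and $N\ge1$ there is a positive schedule of length $N$, depending only on $\sigma$ and $N$, such that Algorithm 1 satisfies
$$
\lambda\|g^N\|\le\frac{C_\sigma\|x^0-x^\star\|}{N^{1+c/\sqrt\sigma}}
$$
for every $\sigma$-angle-bounded maximal monotone operator $A$. The constant $C_\sigma$ depends only on $\sigma$.

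*Proof.* Let $r=\|x^0-x^\star\|$ and $T=(N/C_0)^{1/(1-\gamma)}$. We have $\psi(x^\star)=0$ and $\psi(x^0)\le r^2$. By Lemma 4.3(i), unit steps do not increase $\psi$.

If $T<2/\delta$, use $N$ unit steps. Then $\|g^N\|\le r\le2048\kappa r/T$.

Otherwise, use $\mathfrak d(B)$ with $B=(1-\delta)T/2$. It is a part of $\mathfrak s(T)$, so it has at most $N$ entries by Lemma 4.6. Pad it with unit steps. Lemma 4.4 with $y=x^\star$ gives $\|g^N\|\le8\kappa r/B\le32\kappa r/T$.

The theorem follows, since $1/(1-\gamma)\ge1+\gamma$ and $\gamma=1/(12288\kappa)\ge c/\sqrt\sigma$. ∎

### 4.3 Discussion on the optimality of the exponents

By Theorem 4.1 and Lemma 2.2, the best exponent of RPPA on $\sigma$-angle-bounded operators is $1+\Theta(1/\sqrt\sigma)$. Together with Lemma 2.1(i), the same two results give the exponent $1+\Theta(1/\tau)$ for $\partial f+M$ as $\tau\to\infty$.

For $\tau\le\tau_\star$, the order in Theorem 3.1 is optimal, already when $M=0$. Jeong and Hong [JH26, Thm. 1.2] show that a schedule which halves the distance to the minimizer for all 1-smooth, $\mu$-strongly convex functions, with $\mu\le1/2$, has $\Omega(\mu^{-1/\log_2\rho})$ entries. Every such function is a Moreau envelope. A guarantee $\|g^N\|\le\epsilon\|x^0-x^\star\|$ for RPPA therefore gives this halving with $\mu=2\epsilon$, which forces $\epsilon=\Omega(N^{-\log_2\rho})$.

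Finally, Lemma 2.2 shows that no schedule attains the silver exponent once the half-angle exceeds $\pi(1-\frac12\log_2\rho)\approx65.56^\circ$.

## 5 Conclusion

Acceleration of RPPA by relaxation does not require an objective function. The silver bound holds unchanged for $\partial f+M$ up to the sharp half-angle $\arctan(3/2^{5/4})$. A rate faster than $1/N$ is available on every class of angle-bounded operators.

The analysis has three limitations. First, Theorem 3.2 concerns the exact bound (1); we do not know whether the order $N^{-\log_2\rho}$ survives between $51.59^\circ$ and $65.56^\circ$. Second, the constants in Section 4 are far from practical, and Theorem 4.1 determines the gain in the exponent only up to an absolute factor. Third, we do not know whether the best exponent of RPPA on $n$-cyclically monotone operators tends to $\log_2\rho$ as $n\to\infty$.
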